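\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\def\Arg{\mathrm{Arg}}
\def\Xb{\mathbf{X}}
\def\Yb{\mathbf{Y}}
\def\Zb{\mathbf{Z}}
\def\ub{\mathbf{u}}
\def\xb{\mathbf{x}}
\def\yb{\mathbf{y}}
\def\zb{\mathbf{z}}
\def\SB{{\mathscr B}}
\def\SX{{\mathscr X}}

\newcommand{\fin}{\mbox{}~\hfill\mbox{$\Box$}}
\newcommand{\carre}{\mbox{}~\hfill\rule{2mm}{2mm}}

\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Boundary-phobic coffee-house design:\\ a short proof of the efficiency bounds for spacings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper considers the boundary-phobic coffee-house algorithm, which builds nested designs by placing each new point far from both the earlier points and the boundary of the domain. For a compact convex domain with nonempty interior and any boundary weight $\beta>0$, Nogales G\'omez, Pronzato and Rendas showed that these designs are at least 50\% efficient for the $\beta$-spacing and for the associated packing criterion, and that the ratio of the two criteria lies in $[1,2]$. We give a short, self-contained proof of the whole theorem. It rests on a one-line identity and on the choice of two test points, which replace the covering arguments on eroded domains of the original proof. A third test point gives the sharp lower bound $2/(1+\beta)$ on the ratio when convexity is not assumed.

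\medskip
\noindent{\bf keywords} Spacing; Packing; Mesh-ratio; Greedy algorithm; Space-filling design
\end{abstract}

\section{Introduction and motivation}

The paper concerns the guarantees available for an incremental construction of space-filling designs in a compact set $\SX\subset\mathbb{R}^d$. The coffee-house algorithm \cite{Gonzalez85,Muller2007} repeatedly adds a point of $\SX$ farthest from those already chosen, and so tends to put many points on the boundary $\partial\SX$. Its boundary-phobic version \cite{NogalesPR2021,ShangA2021} prevents this by capping the distance to the design at $\beta$ times the distance to $\partial\SX$.

The cap turns the covering and packing radii into two new criteria, $S_\beta$ and $P_\beta$, the first of which extends the maximal spacing of \cite{Janson87}. Nogales G\'omez, Pronzato and Rendas \cite[Th.~2]{NogalesPR2021} showed that, for convex $\SX$, the algorithm stays within a factor 2 of the optimum for both criteria at every design size, with $1\leq S_\beta/P_\beta\leq2$. Our aim is to simplify the proof of this theorem\footnote{The other theorem stated in \cite{NogalesPR2021} is the classical bound of Nemhauser, Wolsey and Fisher for submodular functions, which is quoted there without proof. Results of \cite{NogalesPR2021,PZ2023} are numbered as in the arXiv versions.}.

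\paragraph{Background.}
Without the cap, the factor 2 goes back to Gonzalez \cite{Gonzalez85}. A concise treatment is given by Pronzato and Zhigljavsky \cite[Lemmas~2.2 and 3.1, Th.~3.2]{PZ2023}, who combine an identity for greedy designs with the classical pigeonhole comparison between packings and coverings \cite{KolmogorovT59}. The identity reflects the monotonicity of the insertion distances; see, e.g., \cite[Sect.~1.1]{YangG2026}. The boundary-phobic algorithm in the hypercube is also studied in \cite[Th.~3.9]{PZ2023}, but in terms of the ordinary covering and packing radii, with constants depending on $\beta$ and $d$.

For $S_\beta$ and $P_\beta$, the only earlier proof we know is the one in the appendix of \cite{NogalesPR2021}. Its difficulty is that balls of radius $S_\beta$ around the design points need not cover $\SX$. After an induction that gives the greedy identity, it therefore introduces erosions of $\SX$ and argues by contradiction that one of them is covered. It then follows two designs through nested erosions, with a pigeonhole argument for each, and ends with a non-covering argument for yet another erosion.

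\paragraph{Claims and hint of the contents.}
We keep the plan of \cite{PZ2023}, which separates the greedy identity from inequalities valid for all designs, and we claim no novelty for that plan or for the counting argument. The simplification comes from observing that no set has to be covered. Since $S_\beta$ is a maximum, one test point suffices to bound it from below. If this point is taken in a competing design, or between two of its points, its distance to $\partial\SX$ is already controlled by $P_\beta$. The resulting proof covers every compact convex $\SX$ with nonempty interior and every $\beta>0$. It uses no erosion, no induction, no argument by contradiction and no result from the works cited.

\paragraph{Paper organization.}
Section~\ref{S:main} contains the theorem and its complete proof. Section~\ref{S:nonconvex} is a complement on the role of convexity, with calculations deferred to the appendix.

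\paragraph{Basic definitions and notation.}
As in \cite{NogalesPR2021}, $\SX$ is always compact with nonempty interior, and $\|\cdot\|$ is the Euclidean norm. We write $d(\xb,A)$ for the distance from $\xb$ to a set $A$, with $d(\xb,\emptyset)=+\infty$, and $\SB(\xb,r)$ for the closed ball with center $\xb$ and radius $r$. For $\xb\in\SX$, the conditions $d(\xb,\partial\SX)\geq r$ and $\SB(\xb,r)\subset\SX$ are equivalent.

Fix $\beta\in(0,\infty)$. For a design $\Zb_n=(\zb_1,\ldots,\zb_n)\in\SX^n$ and $\xb\in\SX$, set
\begin{align*}
D_\beta(\xb,\Zb_n) &= \min\{d(\xb,\Zb_n),\ \beta\,d(\xb,\partial\SX)\}\,,\\
S_\beta(\Zb_n) &= \max_{\xb\in\SX} D_\beta(\xb,\Zb_n)\,,\\
P_\beta(\Zb_n) &= \frac12\,\min_{i\neq j}\,\min\{\|\zb_i-\zb_j\|,\ \beta\,d(\zb_i,\partial\SX)\} \quad (n\geq2)\,.
\end{align*}
The $\beta$-spacing $S_\beta(\Zb_n)$ is positive, because $\SX$ has interior points outside $\Zb_n$, and it cannot increase when a point is added to the design. When $P_\beta(\Zb_n)>0$, the mesh-ratio is $\rho_\beta(\Zb_n)=S_\beta(\Zb_n)/P_\beta(\Zb_n)$. The optimal values\footnote{Forbidding repeated points changes neither value: a repetition makes $P_\beta$ zero, and replacing a duplicate by a new point cannot increase $S_\beta$.} are $S_{\beta,n}^\star=\min_{\Zb_n}S_\beta(\Zb_n)$ and $P_{\beta,n}^\star=\max_{\Zb_n}P_\beta(\Zb_n)$.

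\section{Performance guarantee for boundary-phobic coffee-house design}\label{S:main}

The algorithm starts from $\Xb_0=\emptyset$ and generates the designs $\Xb_n=(\xb_1,\ldots,\xb_n)$ through
\begin{equation}\label{greedy}
\xb_{k+1}\in\Arg\max_{\xb\in\SX}D_\beta(\xb,\Xb_k)\,,\quad k\geq0\,,
\end{equation}
ties being broken arbitrarily.

\begin{theorem}[Nogales G\'omez, Pronzato and Rendas \cite{NogalesPR2021}]\label{TH:main}
Let $\SX\subset\mathbb{R}^d$ be compact and convex, with nonempty interior, and let $\beta>0$. The designs generated by \eqref{greedy} satisfy $P_\beta(\Xb_{n+1})=S_\beta(\Xb_n)/2$ for $n\geq1$, and
\[
\frac12\leq\frac{S_{\beta,n}^\star}{S_\beta(\Xb_n)}\leq1\ \ (n\geq1)\,,\qquad
\frac12\leq\frac{P_\beta(\Xb_n)}{P_{\beta,n}^\star}\leq1\ \ \mbox{and}\ \ 1\leq\rho_\beta(\Xb_n)\leq2\ \ (n\geq2)\,.
\]
\end{theorem}

\paragraph{Proof.}
Fix $n\geq1$. In the minimum that defines $P_\beta(\Xb_{n+1})$, group the boundary term of each point with its distances to the earlier points. By \eqref{greedy} and the monotonicity of $S_\beta$,
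\begin{equation}\label{identity}
2\,P_\beta(\Xb_{n+1})=\min_{0\leq k\leq n}D_\beta(\xb_{k+1},\Xb_k)=\min_{0\leq k\leq n}S_\beta(\Xb_k)=S_\beta(\Xb_n)\,.
\end{equation}

Next, any design $\Yb=(\yb_1,\ldots,\yb_{n+1})$ and any $n$-point design $\Zb$ satisfy
\[
(a)\ \ P_\beta(\Yb)\leq S_\beta(\Zb)\,,\qquad\qquad (b)\ \ P_\beta(\Yb)\leq S_\beta(\Yb)\,.
\]
Indeed, put $p=P_\beta(\Yb)$, which we may assume positive. The $\yb_i$ are at distance at least $2p$ from one another and at least $2p/\beta$ from $\partial\SX$.
\begin{itemize}
\item[$(a)$] The $n+1$ open balls of radius $p$ around the $\yb_i$ are disjoint, so one of them contains no point of $\Zb$. Its center $\yb_i$ satisfies $D_\beta(\yb_i,\Zb)\geq p$.
\item[$(b)$] Take $\xb$ on the segment $[\yb_1,\yb_2]$ at distance $p$ from $\yb_1$. Its distance to every other $\yb_i$ is at least $2p-p=p$. The convex set $\SX$ contains the balls of radius $2p/\beta$ around $\yb_1$ and $\yb_2$, hence also the one around $\xb$.\footnote{For $\|\ub\|\leq2p/\beta$, the point $\xb+\ub$ lies on the segment $[\yb_1+\ub,\yb_2+\ub]$.} Thus $D_\beta(\xb,\Yb)\geq p$.
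\end{itemize}

Optimizing over $\Yb$ and $\Zb$ in $(a)$, and taking $\Yb=\Xb_{n+1}$ in $(b)$, we get
\begin{gather}
P_\beta(\Xb_{n+1})\ \leq\ P_{\beta,n+1}^\star\ \leq\ S_{\beta,n}^\star\ \leq\ S_\beta(\Xb_n)\,,\label{chain1}\\
P_\beta(\Xb_{n+1})\ \leq\ S_\beta(\Xb_{n+1})\ \leq\ S_\beta(\Xb_n)\,.\label{chain2}
\end{gather}
By \eqref{identity}, the last term of each line, which is positive, is twice the first. Hence \eqref{chain1} gives both efficiency bounds, and \eqref{chain2} gives $1\leq\rho_\beta(\Xb_{n+1})\leq2$.
\carre

\begin{remark}[Covering of eroded domains]\label{R:erosion}
Test points also avoid a boundary case missed by the covering argument. The proof in \cite{NogalesPR2021} asserts, for greedy and for optimal designs $\Zb_n$, that the balls $\SB(\zb_i,s)$ with $s=S_\beta(\Zb_n)$ cover the erosion $\{\xb\in\SX: d(\xb,\partial\SX)\geq s/\beta\}$. This can fail. Take $\SX=[-L,L]\times[-1,1]$ with $L>1+n\beta$. The distance to $\partial\SX$ reaches its maximum, 1, on a segment of length $2(L-1)>2n\beta$, which $n$ balls of radius $\beta$ cannot cover. Every $n$-point design therefore has $s=\beta$, and the erosion is precisely this segment. The covering assertion becomes true with the strict inequality $d(\xb,\partial\SX)>s/\beta$, and the statement of the theorem is unaffected.
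\fin
\end{remark}

\section{Spacings and mesh-ratio without convexity}\label{S:nonconvex}

Convexity was used only in $(b)$, where the test point moves from one design point towards another. Moving it away from the whole design instead needs no convexity, and improves the bound of Theorem~\ref{TH:main} when $\beta<1$. This yields the next property, proved in the appendix.

\begin{theorem}\label{TH:general}
Let $\SX\subset\mathbb{R}^d$ be compact with nonempty interior, and let $\beta>0$. The designs generated by \eqref{greedy} satisfy the identity and the two efficiency bounds of Theorem~\ref{TH:main}, and, for $n\geq2$,
\[
c\leq\rho_\beta(\Xb_n)\leq2\,,\quad\mbox{with}\quad
c=\begin{cases}
2/(1+\beta) & \mbox{in general,}\\
\max\{1,\,2/(1+\beta)\} & \mbox{if $\SX$ is convex.}
\end{cases}
\]
For every $\beta$ and in each of the two cases, both bounds on $\rho_\beta$ are attained for suitable choices of $\SX\subset\mathbb{R}$ and $n$.
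\end{theorem}

\section{Conclusions}

The guarantee of \cite{NogalesPR2021} follows from the identity \eqref{identity} and two evaluations of $D_\beta$, one at the center of an empty ball and one at a point of a segment. The 50\% efficiencies for $S_\beta$ and $P_\beta$ hold in every compact domain with nonempty interior. Convexity serves only for the inequality $\rho_\beta\geq1$, which holds without it for $\beta\leq1$ and can fail without it for every $\beta>1$.

\appendix
\section*{Appendix}

\paragraph{Proof of Theorem~\ref{TH:general}.}
The proofs of \eqref{identity}, of \eqref{chain1} and of the second inequality in \eqref{chain2} do not use convexity. They give the identity, the efficiency bounds and $\rho_\beta(\Xb_n)\leq2$.

For the lower bound, put $p=P_\beta(\Xb_n)>0$ and $t=2p/(1+\beta)$. Let $\xb_i$ be a point of $\Xb_n$ with largest first coordinate, and set $\xb=\xb_i+(t,0,\ldots,0)$. Then $\xb\in\SX$, since $t<2p/\beta\leq d(\xb_i,\partial\SX)$. Comparing first coordinates gives $d(\xb,\Xb_n)\geq t$, and the triangle inequality gives $\beta\,d(\xb,\partial\SX)\geq2p-\beta t=t$. Hence $S_\beta(\Xb_n)\geq t$, that is, $\rho_\beta(\Xb_n)\geq2/(1+\beta)$. For convex $\SX$, Theorem~\ref{TH:main} also gives $\rho_\beta(\Xb_n)\geq1$.

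It remains to show that the bounds are attained. Put $a=\beta/(1+\beta)$. For $\ell>0$, the maximum of $\min\{u,\beta(\ell-u)\}$ over $u\in[0,\ell]$ equals $a\ell$ and is reached at $u=a\ell$.

In $\SX=[-1,1]$, the points $0,a,-a$ thus form a greedy sequence, with $S_\beta(\Xb_1)=S_\beta(\Xb_2)=a$. By \eqref{identity}, $P_\beta(\Xb_2)=P_\beta(\Xb_3)=a/2$, so that $\rho_\beta(\Xb_2)=2$. On $[0,a]$ the boundary term is at least $\beta(1-a)=a$, and the maximum of $D_\beta(\cdot,\Xb_3)$ is $a/2$. On $[a,1]$ its maximum is $a(1-a)$. By symmetry,
\[
\rho_\beta(\Xb_3)=\max\{1,\,2(1-a)\}=\max\{1,\,2/(1+\beta)\}\,.
\]

In $\SX=[-1,1]\cup[\beta+1,\beta+3]$, the two midpoints $0$ and $\beta+2$ form a greedy sequence, since each in turn gives $D_\beta$ its largest possible value $\beta$. Then $P_\beta(\Xb_2)=\beta/2$ and $S_\beta(\Xb_2)=a$, so that $\rho_\beta(\Xb_2)=2/(1+\beta)$.
\carre

\end{document}
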